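# ON THE LEARNABILITY OF MINIMAL CATEGORIAL GRAMMARS UNDER NEGATIVE CONSTRAINTS AND THE ROLE OF LINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical categorial grammars over a fixed finite alphabet whose numbers of types per word are componentwise minimal among the grammars that cover a language and obey a constraint. A single algorithm, given an enumeration of the constraint, learns these grammars from structures under every constraint of finite width. This includes every set of negative examples, computable or not. We then determine which decidable monotone preorderings of count vectors can replace the componentwise order. Learning from structures succeeds under all decidable constraints of finite width exactly when the equivalence classes are finite. It succeeds under all recursively enumerable constraints exactly when each vector lies strictly below all but finitely many vectors of the same support. The latter condition also characterizes learning from strings under all decidable sets of forbidden strings.

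**Keywords:** categorial grammar, minimal grammar, negative constraint, preordering relation, learning function.

## 1. Introduction

A language sample is compatible with many categorial grammars, and since (Buszkowski & Penn, 1990) it has been usual to prefer those with little lexical ambiguity. Kanazawa showed in (Kanazawa, 1998) that this preference gives a class learnable from structures if ambiguity is measured by the total, or by the largest, number of types per word. He left open the case of minimal grammars, where these numbers are compared word by word. In (Dziemidowicz-Gryz, 2015) learnability is proved for linear preorderings which respect unification and whose initial segments have finite elasticity.

A second line of work restricts grammars by negative examples or by hereditary conditions on types (Marciniec, 1994), (Buszkowski & Dziemidowicz, 2000), (Dziemidowicz, 2002). The closest learnability results are in (Dziemidowicz-Gryz, 2007). There Kanazawa's learning functions are adapted to negative constraints, and minimal grammars are treated under a fixed bound on ambiguity. For partial negative information in general, see (Motoki, 1991) and (Baliga, Case & Jain, 1995).

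Constraints change the problem considerably. Every non-empty categorial structure language has a minimal grammar once suitable negative examples are added (Proposition 4.2). Moreover, grammars minimal for larger and larger samples of one simple language may grow without bound (Example 1).

We determine which preferences lead to learning in this setting. A constraint *of finite width* may impose any condition on the structure language that passes to sublanguages. It may also forbid any family of lexical patterns with a bounded number of assignments. A *counting preordering* compares the vectors of numbers of types and extends the componentwise order. We prove three results.

1. One algorithm learns componentwise minimal grammars from structures under every constraint of finite width, the constraint being enumerated along with the data. It needs no bound on ambiguity or width, and it converges whenever some grammar is compatible with all the data (Theorem 5.4). Kanazawa's question is the case of the empty constraint.
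2. A decidable counting preordering gives learnability from structures under all decidable constraints of finite width if and only if its equivalence classes are finite (Theorem 6.1).
3. It gives learnability from structures under all recursively enumerable constraints if and only if every vector is strictly below all but finitely many vectors of the same support. The same condition is necessary and sufficient for learning string-minimal grammars from strings under all decidable sets of forbidden strings (Theorem 6.4).

Thus negative examples never make linearity necessary for learning from structures. For general constraints, and for strings, the preordering must be linear up to finitely many exceptions for each vector, within each support.

The proof of the first result adapts three ideas from other areas: merging the states of a large automaton (Câmpeanu, Sântean & Yu, 2005), folding graphs of bounded degree without creating small forbidden configurations (Häggkvist & Hell, 1993), (Dreyer, Malon & Nešetřil, 2002), and induction on the number of small coordinates (Rackoff, 1978).

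Sections 2, 3 and 4 contain the preliminaries. Section 5 gives the algorithm, and section 6 classifies the preorderings.

## 2. Learnability Theory

We follow (Gold, 1967) and (Kanazawa, 1998). A *text* for a non-empty language $L$ is an infinite sequence whose set of terms is $L$. A *learning function* is a partial map from finite sequences of sentences to grammars. It *learns* a class $\mathcal G$ if, on each text for the language of a member of $\mathcal G$, its values are eventually equal to one member of $\mathcal G$ generating that language. The class is *learnable* if some computable function learns it.

**Lemma 2.1.** (Angluin, 1980) Let $L$ be the language of a member of $\mathcal G$. Suppose that each finite $D\subseteq L$ satisfies $D\subseteq L'\subsetneq L$ for the language $L'$ of some member of $\mathcal G$. Then no function, computable or not, learns $\mathcal G$.

A class of languages has *finite elasticity* if there are no sentences $s_0,s_1,\dots$ and members $L_0,L_1,\dots$ with $s_n\notin L_n$ and $\{s_0,\dots,s_n\}\subseteq L_{n+1}$ for all $n$. Such a class has no infinite strictly ascending chain.

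**Lemma 2.2.** (Kapur, 1991) Each member $L$ of a class with finite elasticity has a finite subset $D$ such that every member containing $D$ contains $L$.

## 3. Classical Categorial Grammars

Fix an alphabet $\Sigma$ of $l$ *words*. *Types* are built from the constant $t$ and variables by $/$ and $\backslash$. In $A/B$ and $B\backslash A$ the type $B$ is the *argument*, and passing to $A$ is called *removing an argument*.

A *grammar* $G$ is a finite set of assignments $c\to A$ of types to words, and $|G|$ is their number. We write $I_G(c)$ for the set of types of $c$, and put
$$v(G)=\langle\,|I_G(c)|\,\rangle_{c\in\Sigma}\in\mathbb N^l .$$
The *domain* of $G$ is the set of words having a type. The grammar is *$k$-valued* if no coordinate of $v(G)$ exceeds $k$. We fix an effective list of all grammars, and "first" refers to this list.

A *structure* is a word, or a pair $(X,Y)_1$ of structures with functor $X$ and argument $Y$, or a pair $(X,Y)_2$ with functor $Y$ and argument $X$. Put $T_G(c)=I_G(c)$ and
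$$T_G((X,Y)_1)=\{A: A/B\in T_G(X)\text{ for some }B\in T_G(Y)\},$$
$$T_G((X,Y)_2)=\{A: B\backslash A\in T_G(Y)\text{ for some }B\in T_G(X)\}.$$
The *structure language* is $FL(G)=\{X:t\in T_G(X)\}$. The *string language* $L(G)$ is the set of its yields. A *derivation* labels the nodes of a structure by types according to these rules. We say that $G$ *covers* every subset of its language.

The function $T_G$ is computed bottom-up and has finitely many values. Hence $FL(G)$ is a regular tree language, and inclusion and finiteness of structure languages are decidable; cf. (Buszkowski, 1987). Every context-free language without the empty string is some $L(G)$ (Bar-Hillel, Gaifman & Shamir, 1960).

Write $G\trianglelefteq H$ if $\sigma(G)\subseteq H$ for some substitution $\sigma$. This relation is decidable and transitive, and it implies $FL(G)\subseteq FL(H)$.

The *head* of a node is the leaf reached by always descending to the functor. The *valency* of a leaf is the number of inner nodes of which it is the head. In $FL(G)$, valencies are bounded by the largest number of slashes in a type of $G$.

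The *general form* $GF(D)$ of a set $D$ of structures is obtained as follows. Label the roots by $t$ and the argument nodes by distinct variables, infer the types of the functor nodes, and collect the assignments at the leaves (Buszkowski & Penn, 1990). For infinite $D$ this is an infinite set of assignments, to which we apply the same notation. The construction has two standard properties.

- **(F1)** The type of a leaf of valency $j$ consists of $j$ variable arguments attached to $t$ or to a variable. Each variable occurs in two assignments.
- **(F2)** $FL(GF(D))=D$, and $D\subseteq FL(H)$ if and only if $GF(D)\trianglelefteq H$.

**Theorem 3.1.** (Kanazawa, 1996), (Kanazawa, 1998) For each $k$, the structure languages of $k$-valued grammars have finite elasticity, and so do their string languages. The $k$-valued grammars are learnable from structures and from strings by algorithms taking $k$ as a parameter.

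Call $H$ *$m$-normal* if it has at most $m|H|$ distinct compound subtypes and its variables form an initial segment of a fixed list of variables. Its types have depth at most $m|H|$. So there are finitely many $m$-normal grammars of each cardinality, and they can be listed effectively.

Let $D$ be a non-empty set of structures with bounded valencies. Let $m(D)$ be the least positive bound on them, and let $\|D\|\le\infty$ be the total number of leaves. By $P(D)$ we denote the set of $m(D)$-normal grammars with at most $\|D\|$ assignments whose domain is the set of words occurring in $D$. For finite $D$ this set is finite and computable.

**Lemma 3.2.** If $\emptyset\ne D\subseteq FL(H)$, then some $H_0\in P(D)$ covers $D$ and satisfies $H_0\trianglelefteq H$ and $v(H_0)\le v(H)$, where $\le$ is componentwise.

*Proof.* Fix a derivation of each member of $D$ and delete the unused assignments from $H$. Let $W$ consist of the compound types obtained from types of $H$ by removing fewer than $m(D)$ arguments. Then $|W|\le m(D)|H|$.

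Put $t^*=t$. For members of $W$ put $(A/B)^*=A^*/B^*$ and $(B\backslash A)^*=B^*\backslash A^*$. For any other type $A$, let $A^*$ be a new variable $y_A$. The substitution $y_A\mapsto A$ maps the starred grammar $H^*$ bijectively onto $H$.

Every functor node of the fixed derivations has its type in $W$, so starring preserves these derivations. Every compound subtype of $H^*$ is $A^*$ for some $A\in W$. Renaming the variables gives $H_0$. □

## 4. Constraints and Preordering Relations

Each grammar $F$ determines two *prohibitions*:

- the *language prohibition* of $F$, violated by $H$ if $FL(F)\subseteq FL(H)$;
- the *pattern prohibition* of $F$, violated by $H$ if $F\trianglelefteq H$.

A *constraint* is any set $\mathcal C$ of prohibitions. We write $H\models\mathcal C$ if $H$ violates none of them. The constraint has *width at most $p$* if $|F|\le p$ for all its pattern prohibitions. Language prohibitions do not count towards the width, and the sizes of types are not restricted. We call $\mathcal C$ *decidable* if $H\models\mathcal C$ is decidable, and *r.e.* if it is a recursively enumerable set of prohibitions.

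If $G\trianglelefteq H$ and $H\models\mathcal C$, then $G\models\mathcal C$. Conversely, each class closed downwards under $\trianglelefteq$ is defined by prohibiting its non-members as patterns. Constraints are thus the counterpart, for grammars, of the hereditary sets of substitutions used in restricted optimal unification.

The following conditions have finite width.

- Any set of forbidden structures has width 0, since $FL(GF(\{X\}))=\{X\}$. The same holds for any set of forbidden strings.
- Any property of structure languages that passes to sublanguages has width 0. An instance is that no string has two structures.
- A bound on the depth of types has width 1. The condition that two given words share no type has width 2.

A *counting preordering* is a reflexive and transitive relation $\preceq$ on $\mathbb N^l$ such that $u\le w$ implies $u\preceq w$. Its strict part is $\prec$ and its equivalence is $\simeq$. Grammars are compared through their vectors. By Dickson's lemma, every infinite sequence in $\mathbb N^l$ has an infinite $\le$-nondecreasing subsequence. Hence $\prec$ is well-founded. We write $\mathbf 1_S$ for the indicator vector of $S\subseteq\Sigma$, and $\mathbf 1_c$ if $S=\{c\}$.

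A grammar $G$ is *minimal with respect to* $(D,\mathcal C,\preceq)$ if it covers $D$, satisfies $\mathcal C$, and no $G'\prec G$ does both. Here $D$ is a set of structures or a set of strings. We put
$$\mathcal G^{\mathcal C}_{min,\preceq}=\{G: G\text{ is minimal with respect to }(FL(G),\mathcal C,\preceq)\},$$
$$\mathcal S^{\mathcal C}_{min,\preceq}=\{G: G\text{ is minimal with respect to }(L(G),\mathcal C,\preceq)\}.$$
The first class is to be learned from structures and the second from strings. Kanazawa's minimal grammars form the class $\mathcal G^{\emptyset}_{min,\le}$.

For a finite set $D$ of strings, let $P(D)$ be the union of the sets $P(D')$, where $D'$ consists of one structure for each string of $D$.

**Lemma 4.1.**

(i) If $H\models\mathcal C$ covers $D$, then some grammar minimal with respect to $(D,\mathcal C,\preceq)$ equals $H$ or is strictly below $H$.

(ii) A grammar minimal with respect to $(D,\mathcal C,\preceq)$ belongs to $\mathcal G^{\mathcal C}_{min,\preceq}$, or to $\mathcal S^{\mathcal C}_{min,\preceq}$ in the case of strings.

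(iii) When $P(D)$ is defined, it suffices to consider $G'\in P(D)$ in the definition of minimality. Thus minimality is decidable for finite non-empty $D$, finite $\mathcal C$ and decidable $\preceq$.

*Proof.* Part (i) follows from well-foundedness. For (ii), any cover of the language of the grammar covers $D$. Part (iii) follows from Lemma 3.2. □

**Proposition 4.2.** Let $L\neq\emptyset$ be the structure language of a grammar. There is a finite set $N$ of structures outside $L$ with the following property. If $\mathcal C$ forbids a superset of $N$ disjoint from $L$, and nothing else, then $L$ has a grammar in $\mathcal G^{\mathcal C}_{min,\le}$.

*Proof.* Take a grammar $G$ for $L$ of least cardinality. Finitely many $H\in P(L)$ cover $L$ and satisfy $|H|<|G|$. Each of them generates a structure outside $L$. Put one such structure into $N$ for each $H$, and apply Lemma 4.1(iii). □

## 5. Classes of minimal grammars under constraints of finite width

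We show that a minimal grammar whose language lies inside a permitted language $FL(G)$ has cardinality bounded in terms of $G$ and the width. The bound depends in no other way on the constraint.

Write $H'\trianglelefteq_p H$ if $F\trianglelefteq H'$ implies $F\trianglelefteq H$ whenever $|F|\le p$. This relation is reflexive and transitive. To verify it, it is enough to consider subsets $F$ of $H'$.

**Lemma 5.1.** For every grammar $G$ and $p\ge0$ there is a function $f$, computable uniformly in $G$ and $p$, with the following property. Let $\emptyset\ne D\subseteq FL(H)\subseteq FL(G)$, and let $H$ have at most $k$ assignments to the words of a set $\Delta\subseteq\Sigma$. Then there is a grammar $H'$ such that

(i) $|H'|\le f(k)$, and $I_{H'}(c)\subseteq I_H(c)$ for $c\in\Delta$;

(ii) $D\subseteq FL(H')\subseteq FL(G)$;

(iii) $H'\trianglelefteq_p H$.

*Proof.* Let $m\ge1$ bound the number of slashes in each type of $G$, and let $g$ be the number of subtypes occurring in $G$. Valencies in $D$ are at most $m$. We first unfold $H$ outside $\Delta$, and then fold the result in a different way.

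*Unfolding.* Choose the variables of $GF(D)$ apart from those of $H$. By (F2), there is a substitution $\sigma$, fixing the variables of $H$, with $\sigma(GF(D))\subseteq H$. Call a variable of $GF(D)$ *tied* if it occurs in an assignment to a word of $\Delta$, and *loose* otherwise.

By (F1), the value of a tied variable comes from one of at most $k$ types of $H$. It is either one of the first $m$ arguments of that type, or what remains after removing at most $m$ arguments. Hence tied variables have at most $k(2m+1)$ values.

Let $U$ arise from $GF(D)$ by applying $\sigma$ to the tied variables only. Then $GF(D)\trianglelefteq U\trianglelefteq H$, and so
$$D\subseteq FL(U)\subseteq FL(G).$$
The assignments of $U$ to words of $\Delta$ belong to $H$ and contain no loose variables.

*Folding.* Join two loose variables by an edge if they occur in a common assignment of $U$. By (F1), this countable graph has degree at most $2m$. A greedy colouring $\chi$ with $(2m+1)^p$ colours gives different colours to distinct variables at distance at most $p$.

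For a loose variable $x$ put
$$s(x)=\{T_G(X): X\text{ is a structure and }x\in T_U(X)\}.$$
Define labels by
$$\lambda_0(x)=(s(x),\chi(x)),\qquad \lambda_{r+1}(x)=\bigl(\lambda_r(x),\ \{\lambda_r(e): e\in U,\ x\text{ occurs in }e\}\bigr).$$
Here each label is regarded as a new variable, and $\lambda_r$ acts on assignments by replacing the loose variables with their labels. A label determines all the earlier labels of its variable. The definition also gives:

$(*)$ If $\lambda_{r+1}(x)=\lambda_{r+1}(x')$ and $x$ occurs in $e\in U$, then $x'$ occurs in some $e'\in U$ with $\lambda_r(e')=\lambda_r(e)$.

Put $\lambda=\lambda_p$ and $H'=\lambda(U)$.

*Proof of (i).* The map $\lambda_0$ has at most $n_0=2^{2^g}(2m+1)^p$ values. Suppose that $\lambda_r$ has at most $n_r$ values. An assignment of $\lambda_r(U)$ is determined by a word, a number $j\le m$, the directions of $j$ slashes, and $j+1$ components. Each component is $t$, a label, or the value of a tied variable. Therefore
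$$|\lambda_r(U)|\le a_r:=l(m+1)2^m\bigl(n_r+k(2m+1)+1\bigr)^{m+1}.$$
A loose variable occurs in at most two assignments, so we may take $n_{r+1}=n_ra_r^2$. Set $f(k)=a_p$. The assignments to words of $\Delta$ are unchanged by $\lambda$.

*Proof of (ii).* Since $U\trianglelefteq H'$, the grammar $H'$ covers $D$. We prove the following claim by induction on $X$.

> For each $E\in T_{H'}(X)$ there are a structure $X'$ and a type $A\in T_U(X')$ such that $\lambda(A)=E$ and $T_G(X')=T_G(X)$.

For a word take $X'=X$. Let $X=(Y,Z)_1$; the other direction is symmetric. The substitution $\lambda$ sends variables to variables. The induction hypothesis therefore gives $A/B\in T_U(Y')$ and $B'\in T_U(Z')$ with
$$\lambda(A)=E,\quad \lambda(B)=\lambda(B'),\quad T_G(Y')=T_G(Y),\quad T_G(Z')=T_G(Z).$$
The type $A/B$ arises from a type of $U$ by removing arguments. By (F1), either $B$ is a loose variable or it contains none.

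If $B$ contains no loose variable, then $\lambda(B')=B$ contains no label, so $B'=B$. If $B$ is a loose variable, then so is $B'$, and $s(B)=s(B')$. In that case we can replace $Z'$ by a structure which has type $B$ in $U$ and has the same value of $T_G$. In both cases $X'=(Y',Z')_1$ proves the claim.

Now let $X\in FL(H')$ and take $E=t$. Then $A=t$, so $X'\in FL(U)\subseteq FL(G)$. Hence $t\in T_G(X')=T_G(X)$.

*Proof of (iii).* Let $F\subseteq H'$ and $|F|\le p$. We map $F$ into $U$ by a substitution that moves only labels. Assignments without labels already belong to $U$, and parts of $F$ with disjoint sets of labels can be treated separately. So assume that
$$F=\{\lambda(e_1),\dots,\lambda(e_n)\},\qquad n\le p,\quad e_j\in U,$$
where each $\lambda(e_j)$ with $j>1$ shares a label with an earlier one.

We construct $e'_1,\dots,e'_n\in U$ such that $\lambda_{p-j}(e'_j)=\lambda_{p-j}(e_j)$ and each $e'_j$ with $j>1$ shares a loose variable with an earlier one. Put $e'_1=e_1$. For $j>1$ choose $i<j$ and loose variables $y$ in $e_j$ and $z$ in $e_i$ with $\lambda(y)=\lambda(z)$. Let $z'$ occupy in $e'_i$ the position of $z$ in $e_i$. Then
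$$\lambda_{p-i}(z')=\lambda_{p-i}(z)=\lambda_{p-i}(y).$$
As $p-i\ge p-j+1$, property $(*)$ supplies the required $e'_j$ containing $z'$.

Any two loose variables of $e'_1,\dots,e'_n$ are at distance at most $p$, so $\chi$ is injective on them. Corresponding variables of $e_j$ and $e'_j$ have the same colour. Send each label $\lambda(y)$ of $F$ to the unique variable of $e'_1,\dots,e'_n$ with colour $\chi(y)$. This maps $\lambda(e_j)$ to $e'_j$ for every $j$. Thus $F\trianglelefteq U\trianglelefteq H$. □

**Lemma 5.2.** From $G$ and $p$ one can compute a number $K(G,p)$ with the following property. Let $\mathcal C$ have width at most $p$, let $G$ and $H$ satisfy $\mathcal C$, and let $\emptyset\ne D\subseteq FL(H)\subseteq FL(G)$. Then some $H'\models\mathcal C$ covers $D$ and satisfies
$$v(H')\le v(H),\qquad |H'|\le K(G,p).$$

*Proof.* With $f$ from Lemma 5.1, put $k_0=0$, $k_{i+1}=k_i+f(k_i)$ and $K(G,p)=k_l$. Choose $H'$ of least cardinality subject to
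$$v(H')\le v(H),\qquad D\subseteq FL(H')\subseteq FL(G),\qquad H'\trianglelefteq_p H .$$
The grammar $H$ meets these conditions, so the choice is possible. Then $H'$ violates no language prohibition of $\mathcal C$, because $G$ violates none. It violates no pattern prohibition, because $H$ violates none.

Let $n_1\le\dots\le n_l$ be the coordinates of $v(H')$ in increasing order. We show by induction that $n_1+\dots+n_i\le k_i$. Suppose this holds for some $i<l$, but $n_{i+1}>f(k_i)$. Apply Lemma 5.1 to $H'$, with $\Delta$ consisting of the words of the first $i$ coordinates. The new grammar increases none of these coordinates, and each remaining coordinate falls to at most $f(k_i)$. It meets the displayed conditions and has smaller cardinality, a contradiction. Hence $n_{i+1}\le f(k_i)$, which completes the induction. □

Let $MG(D,\mathcal C)$ be the set of members of $P(D)$ that are minimal with respect to $(D,\mathcal C,\le)$. Let $B(D,\mathcal C)$ consist of those $G\in MG(D,\mathcal C)$ for which no $H\in MG(D,\mathcal C)$ satisfies $FL(H)\subsetneq FL(G)$.

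**Algorithm $\varphi$**

Input: a finite non-empty set $D$ of structures and a finite set $\mathcal C$ of prohibitions.

Output: a grammar minimal with respect to $(D,\mathcal C,\le)$, if there is one.

1. Compute $P(D)$ and $MG(D,\mathcal C)$.
2. Compute $B(D,\mathcal C)$.
3. Let $\varphi(D,\mathcal C)$ be the first grammar in $B(D,\mathcal C)$.

A *presentation* of $(L,\mathcal C)$ consists of finite non-empty sets $D_0\subseteq D_1\subseteq\cdots$ with union $L$ and finite sets $\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$ with union $\mathcal C$. It need not be computable.

**Lemma 5.3.** Let $L$ be covered by some grammar, and fix a presentation of $(L,\mathcal C)$. For each grammar $H$ and all sufficiently large $n$,
$$H\in MG(D_n,\mathcal C_n)\iff H\in MG(L,\mathcal C).$$

*Proof.* Consider a fixed grammar. For large $n$, it belongs to $P(D_n)$, covers $D_n$, or satisfies $\mathcal C_n$ exactly when it has the corresponding property for $L$ or $\mathcal C$. By Lemma 4.1(iii), both sides of the equivalence depend only on these properties of $H$ and of the $m(L)$-normal grammars with fewer than $|H|$ assignments. There are finitely many of the latter. □

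**Theorem 5.4.** Let $L$ be a non-empty set of structures and $\mathcal C$ a constraint of finite width. Suppose that some grammar covers $L$ and satisfies $\mathcal C$.

(i) On every presentation of $(L,\mathcal C)$, all values $\varphi(D_n,\mathcal C_n)$ are defined. They converge to a grammar $G_*$ which is minimal with respect to $(L,\mathcal C,\le)$ and does not depend on the presentation.

(ii) If $L$ is the structure language of a member of $\mathcal G^{\mathcal C}_{min,\le}$, then $FL(G_*)=L$.

*Proof.* Let $p$ bound the width. Write $M_n,B_n$ for $MG(D_n,\mathcal C_n),B(D_n,\mathcal C_n)$, and $M,B$ for $MG(L,\mathcal C),B(L,\mathcal C)$. By Lemmas 4.1(i) and 3.2, the sets $M$ and $M_n$ are non-empty. Each $M_n$ is finite, so $\varphi(D_n,\mathcal C_n)$ is defined.

Fix $G\in M$, and let $H\in M_n$ satisfy $FL(H)\subseteq FL(G)$. Apply Lemma 5.2 to $D_n$ and $\mathcal C_n$. The minimality of $H$ gives $v(H')=v(H)$, so $|H|\le K(G,p)$. The same argument applies to $H\in M$. All these grammars are $m(L)$-normal. Hence the set
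$$\mathcal F_G=\Bigl\{H\in M\cup\bigcup_n M_n: FL(H)\subseteq FL(G)\Bigr\}$$
is finite. A member of $\mathcal F_G\cap M$ with an inclusion-minimal language belongs to $B$, so $B\neq\emptyset$.

By Lemma 5.3, $\mathcal F_G\cap M_n=\mathcal F_G\cap M$ for large $n$. For these $n$ we have $G\in B_n$ if and only if $G\in B$. A grammar outside $M$ is eventually outside $M_n$, and hence outside $B_n$.

Let $G_*$ be the first member of $B$. For large $n$, the set $B_n$ contains $G_*$ and none of its finitely many predecessors in the list. This proves (i).

Under the assumption of (ii), Lemma 3.2 gives a member of $M$ whose language is $L$. Every member of $M$ covers $L$, so every member of $B$ generates exactly $L$. □

Letting the learner enumerate the constraint itself, we obtain the following.

**Corollary 5.5.** For every r.e. constraint $\mathcal C$ of finite width, $\mathcal G^{\mathcal C}_{min,\le}$ is learnable from structures.

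The sets $M_n$ themselves need not converge, and the restriction to sublanguages of $FL(G)$ in the proof is essential.

**Example 1.** Identify a string with the right-branching structure whose functors are all on the left. The grammar $G$ with assignments
$$b\to t/t,\qquad c_i\to t/x_i,\qquad a\to x_i/(t/x_i)\qquad(i=1,2,3)$$
generates $L=\{b^nc_iac_i:n\ge0,\ i=1,2,3\}$. Let $\mathcal C$ forbid $c_1ac_2$, all $b^nc_3ac_1$ with $n$ not a square, and all $b^nc_3ac_2$ with $n$ a square.

Suppose that a cover of $L$ satisfies $\mathcal C$ and has at most two types for $a$. If two derivations use the same type of $a$, their last words can be exchanged. So $c_1ac_1$ and $c_2ac_2$ use different types, and each $b^nc_3ac_3$ uses one of those two. It follows that $b^nc_3ac_1$ is generated exactly when $n$ is a square, contrary to regularity. Thus $G\in\mathcal G^{\mathcal C}_{min,\le}$.

However, each finite $D\subseteq L$ has such a cover. In $GF(D)$, unify the types of $a$ coming from the structures $b^nc_1ac_1$ and from those $b^nc_3ac_3$ in which $n$ is a square. Separately unify the remaining types of $a$. New structures arise only by exchanging last words within a group, and none of them is forbidden.

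Hence every $M_n$ contains a grammar with at most two types for $a$. These grammars are 1-normal and each is eventually refuted, so their cardinalities tend to infinity. By Theorem 5.4, $\varphi$ nevertheless identifies $L$.

## 6. Classes of minimal grammars with respect to counting preorderings

Let $R_1=(b,b)_1$ and $R_{n+1}=(b,R_n)_1$, where the word $b$ will be clear from the context.

**Theorem 6.1.** For a decidable counting preordering $\preceq$, the following are equivalent:

(i) all classes of $\simeq$ in $\mathbb N^l$ are finite;

(ii) $\mathcal G^{\mathcal C}_{min,\preceq}$ is learnable from structures for every decidable constraint $\mathcal C$ of finite width;

(iii) $\mathcal G^{\emptyset}_{min,\preceq}$ is learnable from structures.

*Proof.* (i) ⇒ (ii). Let $p$ bound the width, and let $L=FL(H)$ with $H\in\mathcal G^{\mathcal C}_{min,\preceq}$. On a text for $L$, the first grammar that covers the data and satisfies $\mathcal C$ stabilizes to a cover $G$ of $L$.

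Lemma 5.2 gives a cover of $L$ which satisfies $\mathcal C$ and has a vector $u\le v(H)$ with coordinate sum at most $K(G,p)$. By minimality, $v(H)\preceq u$. By (i), for each word $c$ we can find $n$ with $u+n\mathbf 1_c\not\preceq u$. Then $v(H)_c<u_c+n$. Running through the finitely many possible $u$, we compute from $G$ a number $k$ such that $H$ is $k$-valued.

The learner performs this computation on its current value of $G$ and runs the algorithm of Theorem 3.1 with the resulting $k$. Its auxiliary conjectures converge to a grammar $G'$ for $L$. At stage $n$ it returns the first of the first $n$ grammars which satisfies $\mathcal C$, has the structure language of the current $G'$, and is not shown to be non-minimal by any of the first $n$ grammars. These values converge to the first grammar for $L$ in $\mathcal G^{\mathcal C}_{min,\preceq}$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). An infinite equivalence class contains an infinite strictly $\le$-increasing sequence. Let $u$ be its first term and $b$ a coordinate in which it is unbounded. Each vector $u+n\mathbf 1_b$ lies between two terms of the sequence, and so is equivalent to $u$.

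Let $G_0$ consist of $b\to x$ and of the assignments $c\to(\cdots(t/x)\cdots)/x$ with $j$ arguments, for $c\in\Sigma$ and $0\le j<u_c$. Its structure language $E$ is finite. For each $j<u_c$, a cover of $E$ must give $c$ a type that becomes $t$ after exactly $j$ arguments are removed. So every cover of $E$ has vector at least $u$. Consequently, every cover of $E$ with a vector of the form $u+n\mathbf 1_b$ belongs to $\mathcal G^{\emptyset}_{min,\preceq}$.

This applies to the following grammars, in which the added variables are new:
$$G_0\cup GF(\{R_1,\dots,R_n\}),\qquad G_0\cup\{b\to t/y,\ b\to y/y,\ b\to y\}.$$
They generate $E\cup\{R_1,\dots,R_n\}$ and $E\cup\{R_1,R_2,\dots\}$, respectively. By Lemma 2.1, the class is not learnable. □

The *support* of a vector is the set of its non-zero coordinates. Call $\preceq$ *$\omega$-like* if, for each $u$, we have $u\prec w$ for all but finitely many $w$ with the support of $u$. Equivalently, within its support each vector has finitely many vectors below it and finitely many incomparable with it.

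**Lemma 6.2.** If a decidable counting preordering $\preceq$ is $\omega$-like and $\mathcal C$ is r.e., then $\mathcal G^{\mathcal C}_{min,\preceq}$ is learnable from structures and $\mathcal S^{\mathcal C}_{min,\preceq}$ is learnable from strings.

*Proof.* The same argument serves for both kinds of sentences. Let $\mathcal C_n$ be the part of $\mathcal C$ enumerated in $n$ steps. Let $H$ be a minimal grammar with language $L$, and let $S$ be the set of words occurring in $L$. Deleting the assignments to other words preserves both the language and minimality, so assume that $H$ has domain $S$.

At stage $n$, take the first grammar that covers the data, satisfies $\mathcal C_n$, and has the observed words as its domain. This stabilizes to a cover $G\models\mathcal C$ of $L$ with domain $S$. Since $\preceq$ is $\omega$-like, we can compute $k$ such that
$$v(G)\prec\mathbf 1_S+k\mathbf 1_c\quad\text{for all }c\in S.$$
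A grammar with domain $S$ which is not $k$-valued is then strictly above $G$. Since $G\not\prec H$, the grammar $H$ is $k$-valued, and so is every $H'\prec H$ with domain $S$. By Theorem 3.1, we obtain auxiliary conjectures converging to a grammar $G'$ for $L$.

It remains to converge to a minimal grammar. Call $(F,D,i)$ a *certificate* if $D$ is finite and non-empty and $F$ is minimal with respect to $(D,\mathcal C_i,\preceq)$. By Lemma 4.1, certificates can be recognized effectively, and a certified grammar that satisfies $\mathcal C$ belongs to the class.

The grammar $H$ has a certificate. By Theorem 3.1 and Lemma 2.2, choose a finite $D\subseteq L$, using all the words of $S$, such that each $k$-valued cover of $D$ covers $L$. Every $H'\in P(D)$ that covers $D$ and satisfies $H'\prec H$ then covers $L$, and so violates $\mathcal C$. As $P(D)$ is finite, all these violations occur in one $\mathcal C_i$.

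At stage $n$, inspect the first $n$ triples in a fixed effective list. Return the grammar $F$ of the first certificate such that $F\models\mathcal C_n$ and $F$ agrees with the current $G'$ on the first $n$ sentences of a fixed list of all sentences. These values converge to a member of the class generating $L$. □

For distinct words $c,d$ and $q\ge1$ put
$$Q_q(c,d)=\{c^n\,d\,c^{in}: n\ge1,\ 1\le i\le q\}.$$

**Lemma 6.3.** If $L(G)\cap c^*dc^*=Q_q(c,d)$, then $G$ assigns at least $q$ types to $c$.

*Proof.* A *loop at $Y$* is a derivation with one hole, whose root and hole both have type $Y$, and whose other leaves, at least one in number, are all $c$. It can be inserted repeatedly at any node of type $Y$. In a derivation of $c^ndc^{in}$, call the path from the root to $d$ the *trunk*. We make two observations.

(1) There is no loop at the type of a node off the trunk. Otherwise $Q_q(c,d)$ would contain infinitely many strings with one of the two blocks fixed.

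(2) Suppose a loop at the type of a trunk node has $r$ leaves to the left of its hole and $s$ to the right. Then $s=ir$. Indeed, $(in+hs)/(n+hr)$ belongs to $\{1,\dots,q\}$ for all $h\ge0$, and it is strictly monotone in $h$ unless $s=ir$. In particular $r\ge1$.

By (1), subtrees off the trunk have bounded size. So for each $i\le q$ we can fix a derivation $\delta_i$ of some $c^ndc^{in}$ in which a type repeats on the trunk. Descending to a functor lengthens the type. Hence, between the two repetitions, the trunk descends from some node $\nu_i$ to its argument. Let $Y_i$ be the type of $\nu_i$. Cutting the repeated segment at $\nu_i$ and exchanging its two parts gives a loop at $Y_i$.

The functor of $\nu_i$ is off the trunk, so its head is a leaf $c$ with some type $A_i$. The type $Y_i$ arises from $A_i$ by removing $h_i\ge1$ arguments.

Suppose $A_i=A_j$ and $h_i\le h_j$. If $h_i<h_j$, then $Y_i$ labels a node in the functor subtree of $\nu_j$, contrary to (1). So $Y_i=Y_j$. Applying (2) to one loop in both $\delta_i$ and $\delta_j$ gives $i=j$. Thus $A_1,\dots,A_q$ are distinct. □

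**Theorem 6.4.** For a decidable counting preordering $\preceq$, the following are equivalent:

(i) $\preceq$ is $\omega$-like;

(ii) $\mathcal G^{\mathcal C}_{min,\preceq}$ is learnable from structures for every r.e. constraint $\mathcal C$;

(iii) $\mathcal S^{\mathcal C}_{min,\preceq}$ is learnable from strings for every r.e. constraint $\mathcal C$;

(iv) $\mathcal S^{\mathcal C}_{min,\preceq}$ is learnable from strings whenever $\mathcal C$ is given by a decidable set of forbidden strings.

*Proof.* By Lemma 6.2, (i) implies (ii) and (iii). Clearly (iii) implies (iv).

Suppose that (i) fails at a vector $u$ with support $S$. Among the infinitely many $w$ with support $S$ and $u\not\prec w$, some coordinate $b$ is unbounded. By monotonicity,
$$u\not\prec w_n:=\mathbf 1_S+n\mathbf 1_b\quad\text{for all }n.$$
Write $S=\{b,a_1,\dots,a_r\}$ with $r\ge0$, and let $q$ be the largest coordinate of $u$.

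For either kind of sentences, it suffices to find an infinite language $L$ and a suitable constraint $\mathcal C$ such that:

(a) every grammar satisfying $\mathcal C$ generates a subset of $L$;

(b) some grammar satisfying $\mathcal C$ generates $L$, and all such grammars have vectors at least $u$;

(c) every finite $D\subseteq L$ has a cover $H_D\models\mathcal C$ with a finite language and with $v(H_D)=w_n$ for some $n$.

Indeed, by (a), (b) and Lemma 4.1, $L$ has a minimal grammar. Given $D$, choose $H$ minimal with respect to $(D,\mathcal C,\preceq)$ such that $H=H_D$ or $H\prec H_D$. If $H$ generated $L$, then $H\ne H_D$, and $u\le v(H)\prec w_n$ would follow. So $H$ generates a proper subset of $L$ containing $D$, and Lemma 2.1 applies.

*Failure of (ii).* With the convention of Example 1, let $X_n=ba_1\cdots a_rb^n$ and $L=\{X_n:n\ge1\}$. This language is generated by the grammar $G$ with assignments
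$$b\to t/x_{0,i},\qquad a_j\to x_{j-1,i}/x_{j,i},\qquad b\to x_{r,i}/x_{r,i-1},\qquad b\to x_{r,1},$$
where $1\le j\le r$ and the second index runs modulo $q$. Each $X_n$ has exactly one derivation, and each assignment occurs in one of these derivations. Also $v(G)\ge u$.

Consider the grammars $H$ such that $H\trianglelefteq G$ or $FL(H)$ is a finite subset of $L$. This class is decidable and closed downwards under $\trianglelefteq$. Let $\mathcal C$ prohibit its non-members as patterns. Then $\mathcal C$ is r.e. and decidable, and (a) holds.

If $H\models\mathcal C$ generates $L$, then $\sigma(H)\subseteq G$ for some $\sigma$. Since $\sigma(H)$ covers $L$, it equals $G$. Thus $v(H)\ge v(G)$, which gives (b). For (c), the grammar
$$b\to t/y_0,\quad a_j\to y_{j-1}/y_j\ \ (1\le j\le r),\quad b\to y_j/y_{j+1}\ \ (r\le j<r+n),\quad b\to y_j\ \ (r\le j\le r+n)$$
generates $\{X_1,\dots,X_{n+1}\}$ and has one type for each $a_j$.

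*Failure of (iv).* If $r\ge1$, take the context-free language
$$L=Q_q(b,a_1)\cup Q_q(a_1,b)\cup\dots\cup Q_q(a_r,b).$$
For each of the displayed pairs $(c,d)$ we have $L\cap c^*dc^*=Q_q(c,d)$. By Lemma 6.3, every grammar for $L$ has vector at least $u$.

If $r=0$, consider the strictly ascending chain of regular languages $(bb)^+\cup\{b,b^3,\dots,b^{2n-1}\}$. By Theorem 3.1, one of them has no $q$-valued grammar. Take it as $L$. Again every grammar for $L$ has vector at least $u$.

In both cases let $\mathcal C$ forbid the strings outside $L$. Then (a) and (b) hold. Every string of $L$ contains $b$. Given a finite $D\subseteq L$, assign a separate variable $x_c$ to each $c\in S$. For each string of $D$, choose an occurrence of $b$, and give $b$ a type which takes the variables of the other words of that string as arguments, in their order, and yields $t$. This grammar generates exactly $D$, which proves (c). □

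For the componentwise order, learning from strings fails even without a constraint.

**Proposition 6.5.** If $l\ge2$, then $\mathcal S^{\emptyset}_{min,\le}$ is not learnable from strings.

*Proof.* Let $L_n=\{a^iba^j:i\ge0,\ 0\le j\le n\}$. We claim that a cover of $L_n$ with a single type $A$ for $a$ has at least $n+1$ types for $b$.

Two copies of $A$ cannot combine. So a derivation of $a^iba^j$ grows from $b$ by adding one $a$ at a time, as an argument or as a functor. After a functor step the current type is a proper subtype of $A$, and it cannot take $A$ as an argument. Thus all argument steps come first. They end at $t$ or at the argument of $A$, neither of which takes $A$ as an argument. Hence the type of $b$ determines all the argument steps.

Since all $a^ib$ are generated, functor steps must add words on the left, and $A$ has main slash $/$. So the type of $b$ determines $j$. This proves the claim.

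Assign $t/t$ to $a$, and assign to $b$ the types that yield $t$ after $j$ right arguments $t/t$, for $0\le j\le n$. This grammar generates $L_n$ and is minimal by the claim. The grammar $\{a\to t/t,\ a\to t\backslash t,\ b\to t\}$ generates $\bigcup_nL_n$. It is minimal too, since by the claim no cover of this union has a single type for $a$. Lemma 2.1 applies. □

**Example 2.** Comparison by the sum of the coordinates, comparison by their maximum, and the order $\preceq_1$ of (Dziemidowicz-Gryz, 2015), which breaks ties in the sum lexicographically, are all $\omega$-like. They give learnable classes under every r.e. constraint.

More generally, a linear counting preordering whose initial segments have finite elasticity is $\omega$-like. Otherwise linearity would give $w_n\preceq u$ for all $n$, in the notation of the proof of Theorem 6.4. One initial segment would then contain grammars for all the languages $\{R_1,\dots,R_n\}$.

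For $l\ge2$, the componentwise order and the lexicographic order have finite equivalence classes but are not $\omega$-like. Both give classes learnable from structures under every decidable constraint of finite width. Each fails under some decidable constraint of infinite width.
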